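# Global Fixed-Time Control with Input Saturations for Superlinear Plants That Are Hyperbolic at Infinity and for Multiple AUVs with Ordered Inertias

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a saturated input can give a settling time that is bounded over all initial states.

First, it treats plants whose drift has a homogeneous leading term of degree greater than one. The induced flow on the sphere of directions is assumed hyperbolic. Certain linearizations are assumed controllable, which is automatic under full actuation. One number $\alpha$, computed from the closed orbits of that flow, then decides the problem unless it is zero. If $\alpha>0$, some states escape in finite time under every input within a given bound. If $\alpha<0$, global asymptotic controllability under a given input bound implies global fixed-time stabilizability under the same bound. The controller is a switching law that uses the exact state and nominal model. If any closed orbit has positive growth rate, no bounded continuous or Filippov law can even prevent finite escape.

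Second, it treats fully actuated six-degree-of-freedom autonomous underwater vehicles (AUVs) with diagonal, at most quadratic drag and no restoring forces. Their inertia is diagonal, with masses and moments strictly ordered in the same way. Fixed-time attitude and velocity consensus with a feasible cruising leader is possible exactly when the heave, roll and yaw drags are superlinear. Continuous or Filippov laws need superlinear drag on all six axes. Prescribed positions can never be reached in a fixed time.

## I. Introduction

A fleet of AUVs often has to coordinate by a deadline although its initial states are poorly known. Van et al. [1] therefore proposed a distributed controller intended to combine global fixed-time convergence with input saturation. These requirements conflict. Standard fixed-time laws [2] use inputs that grow superlinearly with the error, whereas a saturated input becomes negligible at large errors. Before such a controller is designed, one needs to know which plants admit one.

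Existing results cover the two ends of this question. If the leading homogeneous part of a system is asymptotically stable and superlinear, all solutions reach a bounded set in a fixed time without help [3]. Otherwise, input constraints are usually handled by restricting the initial state [4]. The recent review [5] records the impossibility for an integrator and notes that an input bound alone does not settle the question for nonlinear plants. It lists as open the problem of deciding which deadlines a plant can meet.

Several ideas used below come from other subjects. Growth rates over the sphere of directions decide null controllability of bilinear systems, where the input does not fade at infinity [6]. Small perturbations can steer a chaotic orbit to a target in logarithmic time [7]. White noise can prevent blow-up in planar polynomial systems [8]. Closest to the vehicle result are [9] and [10], which construct stationary measures for partially damped stochastic equations by letting instability carry energy into damped modes. Section IV borrows that mechanism and its time scale, and [10] also uses unstable cones. Here the forcing is bounded, and the deadline must hold with certainty.

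Three questions remain: (i) which superlinear plants can be stabilized in a fixed time under saturation, (ii) which kind of feedback is needed, and (iii) what this means for AUVs. To my knowledge, the following answers are new.

- In contrast to [3] and [4], Theorem 1 is global and allows plants whose free solutions blow up. Under Assumptions 1–3 (superlinear drift, hyperbolicity at infinity, controllable linearizations) and for $\alpha\neq0$, fixed-time stabilization needs no larger actuator than asymptotic controllability does.
- In contrast to the sliding mode design of [1], the controllers make discrete decisions. Theorems 1(d) and 2(b) give conditions under which continuous and Filippov laws must fail.
- In contrast to the sufficient conditions of [9] and [10], Theorem 2 is a necessary and sufficient test, for vehicles with diagonal drag and ordered diagonal inertias. It also shows that the position objective of [1] cannot hold globally.

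## II. Fixed-Time Stability, Hyperbolic Flows, Graph Theory and Problem Formulation

### A. Fixed-time stability with saturated inputs

Consider
$$\dot x=F(x)+B(u+d),\qquad |u|_\infty\le U,\qquad |d|_\infty\le\delta<U. \tag{1}$$
Here $x\in\mathbb R^n$ with $n\ge2$, $F\in C^1$, $F(0)=0$, $B$ has full column rank, and $d$ is measurable. With the margin $\mu=U-\delta$, the *nominal plant* is
$$\dot x=F(x)+Bw,\qquad |w|_\infty\le\mu. \tag{2}$$
It is *asymptotically controllable* if, from every initial state, some admissible $w$ gives $x(t)\to0$ as $t\to\infty$.

A *switching law* reads the state at the start of successive time intervals and selects an admissible $w(\cdot)$ for each interval. The selection may be discontinuous in the state. With $B^+$ a left inverse of $B$, the law applies
$$u=w-\delta\,\mathrm{sign}\,\sigma,\qquad \sigma(t)=B^+\Big[x(t)-x(0)-\int_0^t\big(F(x)+Bw\big)\Big]. \tag{3}$$
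The plant is *fixed-time stabilizable* if some switching law makes the origin Lyapunov stable and gives $x(t)=0$ for $t\ge T$, with $T$ independent of $x(0)$ and $d$.

**Lemma 1** (integral sliding mode [11]). *Under (3), $|u|_\infty\le U$, and $x$ follows (2) for every $d$.*

*Proof.* In the Filippov sense $\dot\sigma=d-\delta\,\mathrm{sign}\,\sigma$, so each $|\sigma_j|$ is nonincreasing. Hence $\sigma\equiv0$ and $u+d=w$. ∎

A *regular law* is an inclusion $(u,\dot\chi)\in\mathcal K(t,x,\chi)$ with a finite-dimensional internal state $\chi$ and fixed $\chi(0)$. The map $\mathcal K$ is upper semicontinuous, has nonempty compact convex values, and respects $|u|_\infty\le U$. This covers continuous static, dynamic and adaptive laws, and locally bounded discontinuous laws in the Filippov sense. The next lemma is a form of Ważewski's retract principle.

**Lemma 2.** *Apply a regular law with $d=0$, and suppose all closed-loop solutions exist on $[0,T]$. Let $y^\pm$ be $C^1$ vector functions of the plant state, and put $\mathcal B=\{|y^+|\le1,\ |y^-|\le1\}$. Let $x_\xi$, $|\xi|\le1$, be a continuous family of states with $y^+=\xi$ and $y^-=0$. Consider the states that admissible inputs can reach from this family by time $T$ without leaving $\mathcal B$. Suppose that at each of them, for every input value,*
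$$\tfrac{d}{dt}|y^+|^2>0\ \text{ if } |y^+|=1,\qquad \tfrac{d}{dt}|y^-|^2<0\ \text{ if } |y^-|=1.$$
*Then some closed-loop solution from some $x_\xi$ stays in $\mathcal B$ on $[0,T]$.*

*Proof.* First let the law be single-valued and locally Lipschitz. If no solution stays, each reaches $|y^+|=1$ at a first time $t(\xi)<T$, while $|y^-|<1$. The crossing is transversal, so $t(\xi)$ is continuous. Then $\xi\mapsto y^+(t(\xi))$ retracts the ball onto its boundary, which is impossible.

In general, a partition of unity gives locally Lipschitz laws whose values are convex combinations of values of $\mathcal K$ at points within distance $\varepsilon$. For small $\varepsilon$ their solutions exist on $[0,T]$, and subsequences converge uniformly to solutions of the inclusion [12, §§7–8]. A limit of solutions that stay in $\mathcal B$ also stays there. ∎

The same proof applies if $y^\pm$ are defined only on a covering space of a neighbourhood of $\mathcal B$.

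### B. Hyperbolic flows

Let $X$ be a $C^1$ vector field on $S^{n-1}$, with flow $\varphi_\tau$. A *closed orbit* is an equilibrium or a periodic orbit. Call $X$ *hyperbolic* if its chain recurrent set consists of finitely many hyperbolic equilibria and a compact, equilibrium-free, uniformly hyperbolic set. This is Axiom A with no cycles. The invariant splitting is written $E^u\oplus\mathbb RX\oplus E^s$.

**Lemma 3** ([13]; [14, §5] for (iii); [15] for (iv)). *The chain recurrent set of a hyperbolic field is a finite disjoint union of compact transitive invariant sets, called basic sets. Each basic set $\Lambda$ has the following properties.*

*(i) It is the largest invariant set in some neighbourhood. Its local strong unstable and weak stable manifolds are $C^1$, have uniform size, and depend continuously on the base point.*

*(ii) For each closed orbit $\gamma\subset\Lambda$, the points of $\Lambda$ whose orbits converge to $\gamma$ are dense in $\Lambda$.*

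*(iii) If it contains a local strong unstable manifold of one of its points, then it is an attractor, that is, it is asymptotically stable.*

*(iv) The measures carried by closed orbits are weakly dense among its invariant probability measures.*

An *$\varepsilon$-curve* is an absolutely continuous curve with $|\theta'-X(\theta)|\le\varepsilon$ almost everywhere.

**Lemma 4.** *Let $\mathcal N_j$ be open neighbourhoods of the basic sets $\Lambda_j$, with disjoint closures. There are smaller open neighbourhoods $\mathcal N_j'$ and numbers $\varepsilon,T_0>0$ such that every $\varepsilon$-curve*

*(i) never returns to $\mathcal N_j'$ after passing from $\mathcal N_j'$ to the complement of $\mathcal N_j$;*

*(ii) never makes such a passage if $\Lambda_j$ is an attractor;*

*(iii) meets $\bigcup_j\mathcal N_j'$ in every time interval of length $T_0$.*

*Proof.* If (i) failed for arbitrarily small $\mathcal N_j'$ and $\varepsilon$, a point of $\partial\mathcal N_j$ would be joined to $\Lambda_j$ by arbitrarily fine chains in both directions. That point would be chain recurrent, yet it lies in no basic set.

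For (ii), choose $\mathcal N_j'$ so that the flow keeps its closure in $\mathcal N_j$ and maps that closure into $\mathcal N_j'$ at some fixed time. Both properties persist for small $\varepsilon$ and can be iterated.

Every $\omega$-limit set is chain recurrent, so compactness gives (iii). ∎

### C. Graph theory

The fleet consists of $N$ vehicles and a virtual leader. The communication graph is directed and contains a path from the leader to every vehicle. Each edge carries one message per unit time. By relaying, every vehicle therefore knows the leader's constant data by time $N$.

### D. Dynamics of AUVs and control objective

Each vehicle has position $\eta$, attitude $Q\in SO(3)$ and body velocity $\nu=(v,\omega)$. The six components of $\nu$ are surge, sway, heave, roll, pitch and yaw. As in [1], there are no restoring forces:
$$\dot\eta=Qv,\qquad \dot Q=Q[\omega]_\times,\qquad M\dot\nu=\Gamma(\nu)-D(\nu)+u+d. \tag{4}$$
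The bounds on $u$ and $d$ are those of (1). The inertia, including added mass, is $M=\mathrm{diag}(m_1,m_2,m_3,I_1,I_2,I_3)>0$, and
$$\Gamma(\nu)=\begin{pmatrix}m_2v_2\omega_3-m_3v_3\omega_2\\ m_3v_3\omega_1-m_1v_1\omega_3\\ m_1v_1\omega_2-m_2v_2\omega_1\\ (I_2-I_3)\omega_2\omega_3+(m_2-m_3)v_2v_3\\ (I_3-I_1)\omega_3\omega_1+(m_3-m_1)v_3v_1\\ (I_1-I_2)\omega_1\omega_2+(m_1-m_2)v_1v_2\end{pmatrix}. \tag{5}$$
The drag on axis $j$ is
$$D_j=\iota_j\nu_j+q_j|\nu_j|^{p_j-1}\nu_j,\qquad \iota_j,q_j\ge0,\quad 1<p_j\le2.$$
The axis is *superlinear* if $q_j>0$. All parameters may differ between vehicles. Write $|\nu|_M^2=\nu^TM\nu$, and note that $\nu^T\Gamma(\nu)=0$.

*Control Objective:* The leader has constant attitude $Q_0$ and constant velocity $\nu_0=(v_0,0)$. A law achieves *fixed-time consensus* if all solutions exist for $t\ge0$ and every vehicle has $Q=Q_0$ and $\nu=\nu_0$ for $t\ge T$. The time $T$ must not depend on the initial states or the disturbances. After time $T$ the fleet moves as a rigid formation, whose shape is not prescribed.

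## III. Fixed-Time Control Design for Superlinear Plants

**Assumption 1.** $F=f+g$, where $f\in C^1$ satisfies $f(sx)=s^kf(x)$ for $s>0$, with $k>1$, and $|g(x)|+|x|\,\|Dg(x)\|=o(|x|^k)$ as $|x|\to\infty$.

Every polynomial drift of degree $k\ge2$ qualifies. Put $x=e^r\theta$ with $|\theta|=1$, and call $r$ the *level*. In the rescaled time $d\tau=|x|^{k-1}dt$, the point $z=(\theta,r)$ obeys
$$z'=Y_0(z)+G(z)+e^{-kr}b(\theta)w,\qquad Y_0=(X,a), \tag{6}$$
where
$$a(\theta)=\theta^Tf(\theta),\qquad X(\theta)=f(\theta)-a(\theta)\theta,\qquad b(\theta)w=\big((I-\theta\theta^T)Bw,\ \theta^TBw\big).$$
The term $G$ comes from $g$. It and its derivative tend to zero uniformly as $r\to\infty$.

**Assumption 2.** $X$ is hyperbolic.

**Assumption 3.** The pair $(DF(0),B)$ is controllable. For each chain recurrent $\theta$, the linearization of (6) with $G=0$, along the free solution from $(\theta,0)$, is controllable on some interval $[0,L_0]$.

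Assumption 3 is automatic if $B$ has rank $n$.

For a closed orbit $\gamma$ of $X$, let $\lambda(\gamma)$ be the time average of $a$ along it. Define
$$\alpha=\max_{\text{attractors }\Lambda}\ \inf_{\gamma\subset\Lambda}\lambda(\gamma),\qquad \beta=\sup_\gamma\lambda(\gamma). \tag{7}$$
Both numbers depend only on $f$.

Suppose $\alpha<0$ and fix $\mu>0$. The design will steer every point at a large level $r_0$ to level $r_0-1$ within rescaled time $Cr_0$. Below, $c$ and $C$ are positive constants independent of $r_0$ and the state.

Multiply $G$ by a smooth function of $r-r_0$ that equals one for $r\ge r_0-1$ and zero for $r\le r_0-2$. Call the resulting drift $Y$. This changes no trajectory before it reaches level $r_0-1$. Moreover, $Y\to Y_0$ in the uniform $C^1$ norm as $r_0\to\infty$. Let $\phi$ and $\phi^0$ be the flows of $Y$ and $Y_0$. The latter commutes with translations of the level. A point $(\theta,r)$ lies *over* a set if $\theta$ belongs to that set.

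**Step 1: Amplifying the input.** Over a basic set $\Lambda$, the derivative $D\phi^0$ preserves the complementary bundles
$$E^{cs}=E^s\oplus\mathbb RX\oplus\mathbb R\partial_r,\qquad \hat E^u=\Big\{\Big(\xi,\int_{-\infty}^0da(D\varphi_s\xi)\,ds\Big):\xi\in E^u\Big\}.$$
In forward time it is bounded on the first and expands the second exponentially. Choose $L$ so that $D\phi^0_L$ stretches $\hat E^u$ by at least $16\max\{1,\|D\phi_L^0|_{E^{cs}}\|\}$. Extend both bundles continuously near $\Lambda$, independently of $r$.

A *disc* of radius $\rho$ centred at $z$ is a set
$$\exp_z\{\xi+\psi(\xi):\ \xi\in\hat E^u_z,\ |\xi|\le\rho\},$$
where $\psi$ is 1-Lipschitz into $E^{cs}_z$ and $\psi(0)=0$. Its *inner half* is the part with $|\xi|\le\rho/2$. If $E^u=0$, discs are single points.

Take a small open neighbourhood $\mathcal N$ of $\Lambda$ whose closure contains no larger invariant set. Then take $\rho_0$ small and $r_0$ large. The following two properties hold.

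*(P1) Let $\Delta$ be a disc of radius $\rho\le\rho_0$ centred over $\mathcal N$, and let $z$ be in its inner half. If $z$ and $\phi_L(z)$ lie over $\mathcal N$, then $\phi_L(\Delta)$ contains a disc of radius $2\rho$ centred at $\phi_L(z)$.*

This is the usual graph transform. The change to the chart at $z$ is $C^1$-close to a translation. In that chart, $\Delta$ therefore contains a 2-Lipschitz graph over the ball of radius $\rho/4$. In the charts at $z$ and $\phi_L(z)$, the map $\phi_L$ fixes zero. It is a block diagonal linear map, with nearly the bounds above, plus a map of arbitrarily small Lipschitz constant. By the contraction principle, the image contains a 1-Lipschitz graph over the ball of radius $2\rho$.

*(P2) From any $z=(\theta,r)$ over $\mathcal N$ with $r\ge r_0-1$, every point within $ce^{-kr}$ of $\phi_{L_0}(z)$ is reachable at time $L_0$.*

To see this, translate $z$ to level zero, so that the input bound becomes $\mu e^{-kr}$. By Assumption 3 and compactness, one $L_0$ serves all of $\Lambda$. Near each point of $\Lambda$ there are $n$ fixed bounded input functions such that the endpoint has an invertible derivative with respect to their coefficients. These endpoint maps converge in $C^1$ as $Y\to Y_0$. The inverse function theorem therefore applies with uniform constants.

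Now suppose the free orbit of $z$ stays over $\mathcal N$ until time $L_0+mL$, where $2^{1-m}\rho_0<ce^{-kr}$. Place a disc of radius $2^{-m}\rho_0$ in the ball of (P2), and apply (P1) $m$ times at the centre. This gives:

*(P3) A disc of radius $\rho_0$ centred at $\phi_{L_0+mL}(z)$ consists of points reachable at that time. For $0\le j\le m$, its preimage under $\phi_{jL}$ lies within $2^{1-j}\rho_0$ of the preimage of its centre.*

In particular, an integer $m\le Cr$ is enough.

**Step 2: Leaving a basic set that is not an attractor.** The claim is that for large $r_0$, from every $z$ over $\mathcal N$ with $r\ge r_0-1$, some input drives $\theta$ out of $\mathcal N$ within time $Cr$.

Suppose not. For every integer $i$ there are then $r_0\ge i$ and such a point $z$ from which all inputs keep $\theta$ in $\mathcal N$ until time $L_0+2mL$, where $m=i\lceil r\rceil$. For large $i$, take the disc given by (P3). The orbits of all its points lie over $\mathcal N$ for $|\tau|\le mL$.

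Translate its centre to level zero and let $i\to\infty$. By the Arzelà–Ascoli theorem, a subsequence converges to a disc whose complete $\phi^0$-orbits lie over $\overline{\mathcal N}$. This disc therefore lies over $\Lambda$.

By (P3), its backward orbits stay close to that of its centre and converge to it exponentially. So the disc projects into the local strong unstable manifold of the projected centre. The projection is injective, because two points that differ only in level keep a constant distance. The dimensions agree, so invariance of domain shows that $\Lambda$ contains a local strong unstable manifold. This contradicts Lemma 3(iii).

**Step 3: Descending over an attractor.** Since $\alpha<0$, the attractor $\Lambda$ contains a closed orbit $\gamma$ with $\lambda(\gamma)<0$. Take $\rho_0$ much smaller than the distance from $\Lambda$ to the complement of $\mathcal N$. Let $\mathcal N''$ be an open neighbourhood of $\Lambda$ of width much smaller than $\rho_0$. Let $\mathcal D$ be the family of discs of radius $\rho_0$ centred over $\overline{\mathcal N''}$. It is compact modulo translations of the level.

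Fix $\Delta\in\mathcal D$. By Lemma 3(ii), some $\theta_*\in\Lambda$ whose orbit converges to $\gamma$ is much closer than $\rho_0$ to the projected centre. Consider the product of its local weak stable manifold with the level axis. In the chart of $\Delta$, this product contains the graph of a map $\psi_*$ from the $\rho_0$-ball of $E^{cs}$ to $\hat E^u$. Its Lipschitz constant is at most $1/4$, and $|\psi_*(0)|\le\rho_0/4$.

The contraction $\psi_*\circ\psi$ has a fixed point with $|\xi|\le\rho_0/2$. So this graph meets the inner half of $\Delta$. The $\phi^0$-orbit of the intersection point stays over $\mathcal N$, and its projection converges to $\gamma$. Its level therefore tends to $-\infty$.

Hence there are a point of the inner half and an integer $m\ge1$ with three properties:

- its orbit lies over $\mathcal N$ on $[0,mL]$;
- at time $mL$ it lies over $\mathcal N''$;
- its level is then more than one below that of the centre of $\Delta$.

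These conditions are open in the disc and in the vector field. By compactness they hold for $\phi$ and every $\Delta\in\mathcal D$, with $m$ uniformly bounded, once $r_0$ is large. By (P1), $\phi_{mL}(\Delta)$ then contains a member of $\mathcal D$ whose centre is at least one level lower.

Now let $z$ have level $r\ge r_0-1$, and let its free orbit stay over $\mathcal N''$. By (P3), a member of $\mathcal D$ is reachable within time $Cr$. Its centre has level at most $Cr$, because $r'$ is bounded. Repeating the descent at most $Cr$ times gives a reachable point at or below level $r_0-1$. The total rescaled time is at most $Cr$.

**Step 4: The total time.** Apply Lemma 4, using $\mathcal N''$ for each attractor and $\mathcal N$ for the other basic sets. Inputs act only for time $L_0$, starting from levels at least $r_0-1$. For large $r_0$, all the trajectories used thus project to $\varepsilon$-curves.

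Start at level $r_0$ and coast until some $\mathcal N_j'$ is met. If $\Lambda_j$ is not an attractor, apply Step 2 and coast again. If it is an attractor, apply Step 3. Stop as soon as level $r_0-1$ is reached.

No basic set is used twice, and each stage multiplies the level by at most a constant. The rescaled time is therefore at most $Cr_0$. Since $dt=e^{-(k-1)r}d\tau$, the real time is at most
$$Cr_0e^{-(k-1)r_0}. \tag{8}$$
This bound is summable over the levels, which leads to the main result.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If $\alpha>0$, then for every $\mu$ there are states from which every solution of (2) escapes to infinity in finite time.*

*(b) If $\alpha<0$, then for every $\mu>0$ there are $C$ and $R_*$ such that, for all $R\ge R_*$, every state of (2) can be steered into $\{|x|\le R\}$ within time $CR^{1-k}\log R$.*

*(c) If $\alpha\ne0$, then (1) is fixed-time stabilizable if and only if (2) is asymptotically controllable. If also $B$ has rank $n$, these properties hold for all large $\mu$ when $\alpha<0$, and for no $\mu$ when $\alpha>0$.*

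*(d) If $\beta>0$, then for every $U$, every regular law has a closed-loop solution with finite escape time, even with $d=0$.*

*Proof.* (a) Choose an attractor whose closed orbits all have rate at least $\alpha$. By Lemma 3(iv), every invariant measure on it gives $a$ a mean of at least $\alpha$. Hence there is $L_1$ with $\int_0^{L_1}a(\varphi_s\theta)\,ds>2$ on the attractor, since otherwise a limit of empirical measures would have nonpositive mean. The inequality persists on a neighbourhood.

Start over the attractor at a sufficiently high level. By Lemma 4(ii) and induction, every controlled trajectory stays over that neighbourhood and gains at least one level in each interval of length $L_1$. Thus $\int_0^\infty e^{-(k-1)r}d\tau<\infty$, which is escape in finite time.

(b) Sum (8) over levels above $\log R$ spaced by one.

(c) A fixed-time switching law supplies the inputs required for asymptotic controllability. Conversely, asymptotic controllability and (a) give $\alpha<0$. So every state reaches the ball $\{|x|\le R_*\}$ in a uniform time.

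Controllability of $(DF(0),B)$ and the inverse function theorem give an open neighbourhood $O$ of zero whose points reach zero in unit time, with $|x(t)|\le C|x(0)|$. Each point of the ball can be steered into $O$, and the same input works for nearby points. Compactness gives a uniform time for this stage too.

Use the local input whenever an interval starts in $O$, and use $w=0$ at the origin. Lemma 1 then gives Lyapunov stability and a fixed settling time.

If $B$ has rank $n$ and $\alpha<0$, take $R_*$ for the bound $\mu=1$. Inside that ball, $w=-B^{-1}(F(x)+x)$ is admissible for all large $\mu$.

(d) Let $\lambda(\gamma)>0$. Near $\gamma$, on a double cover if necessary, take Floquet coordinates $(s,y^+,y^-)$ in which $X$ reads
$$s'=1+o(1),\qquad (y^\pm)'=A_\pm y^\pm+o(|y|)\qquad (y\to0).$$
Choose them so that $A_+$ and $-A_-$ have positive definite symmetric parts. For an equilibrium, omit $s$. Scale $y^\pm$ so that $\mathcal B$ is a thin tube.

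At high levels the boundary inequalities of Lemma 2 hold for every admissible input. While a trajectory stays over the tube,
$$r(\tau)\ge r(0)-C+\lambda(\gamma)\tau/2.$$
For large $r(0)$ its level thus remains high, and if it never leaves the tube it escapes before $t=1$. If all closed-loop solutions existed on $[0,1]$, Lemma 2 would give one that stays over the tube. This is a contradiction. ∎

## IV. Distributed Fixed-Time Controller for AUVs with Input Saturation

Theorem 1 does not cover vehicles with partial superlinear drag, because they have nonhyperbolic steady motions of zero growth rate. A separate argument settles this case.

**Assumption 4.** Each vehicle has $m_1<m_2<m_3$ and $I_1<I_2<I_3$.

**Assumption 5.** Each vehicle can hold the leader's velocity with some margin: $|D(\nu_0)-\Gamma(\nu_0)|_\infty<\mu$.

For a leader at rest, Assumption 5 holds for every $\mu>0$.

Consider one vehicle whose set $S$ of superlinear axes contains heave, roll and yaw. Put $p=\min_{j\in S}p_j>1$.

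**Step 1: Motions that avoid the drag are unstable.** Let a solution of $My'=\Gamma(y)$ have $v_3=\omega_1=\omega_3=0$ on an interval. The third and sixth rows of (5) give $v_1\omega_2=v_1v_2=0$. Every row then vanishes. So the solution is an equilibrium, and it belongs to
$$K=\{(V,0,0,0,0,0)\}\cup\{(0,V,0,0,\Omega,0)\}.$$
The stability of such motions is classical [16]. Only the following calculation for $A(y)=M^{-1}\partial\Gamma/\partial y$ is needed.

On the first family, $A$ has two zero eigenvalues and two real pairs, whose squares are
$$\frac{m_1(m_3-m_1)V^2}{m_3I_2}\qquad\text{and}\qquad\frac{m_1(m_2-m_1)V^2}{m_2I_3}.$$

On the second family, $A$ has two zero eigenvalues and a block of the form $(v_1,\omega_1)'=A_1(v_3,\omega_3)$, $(v_3,\omega_3)'=A_2(v_1,\omega_1)$. For $(V,\Omega)\neq0$,
$$\begin{aligned}m_1I_1\det A_1&=m_3(I_3-I_2)\Omega^2+m_2(m_3-m_2)V^2>0,\\ m_3I_3\det A_2&=m_1(I_1-I_2)\Omega^2+m_2(m_1-m_2)V^2<0.\end{aligned}$$
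Thus $A_1A_2$ has one positive and one negative eigenvalue. The block has one real pair and one imaginary pair.

Let $K_*=K\cap\{1/2\le|y|_M\le2\}$. By compactness there is $\kappa>0$ such that, on $K_*$, every eigenvalue has real part at most $0$ or at least $2\kappa$. At least one is of the second kind.

On a compact neighbourhood $\mathcal O$ of $K_*$, the matrix $A_\kappa=A-\kappa I$ therefore has smooth unstable and stable projections $P_+\neq0$ and $P_-$. Define
$$H(y)=\int_0^\infty\Big[(e^{-A_\kappa s}P_+)^T(e^{-A_\kappa s}P_+)-(e^{A_\kappa s}P_-)^T(e^{A_\kappa s}P_-)\Big]ds.$$
This matrix is smooth in $y$ and satisfies
$$A^TH+HA=2\kappa H+P_+^TP_++P_-^TP_-\succeq2\kappa H+\tfrac12I. \tag{9}$$
For $y\in\mathcal O$, choose a unit vector $\xi(y)$ in the range of $P_+$. Then $\xi^TH\xi\ge c>0$. Put $\xi=0$ outside $\mathcal O$.

**Step 2: One of two inputs removes energy.** At a time $t_0$, let $R=|\nu(t_0)|_M$ and $y(s)=\nu(t_0+s/R)/R$. With $u=w$,
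$$My'=\Gamma(y)-R^{-2}D(Ry)+R^{-2}(w+d). \tag{10}$$
Here $d$ is any fixed disturbance signal. The protocol needs only $d=0$, and the general case is used in Remark 1.

Consider the window $0\le s\le s_R=(3/\kappa)\log R$ and two inputs:
$$w^0=0,\qquad w^1(s)=\frac{\mu M\xi(y(0))}{\|M\|}\,\mathbf 1_{[0,h]}(s).$$
The claim is that, for suitable $h,c,R_*>0$ and all $R\ge R_*$, at least one input ends the window with
$$|\nu|_M^2\le R^2-cR^p. \tag{11}$$

The energy balance is
$$\tfrac d{dt}|\nu|_M^2=-2\nu^TD+2\nu^T(w+d).$$
For large $R$ it gives $|y|_M\le2$ throughout the window, and hence $|y'|\le C$. The inputs add at most $C\log R$ to $|\nu|_M^2$.

Call a trajectory *quiet* if, throughout the window, $|y|_M\ge1/2$ and $|y_j|\le\varepsilon$ for all $j\in S$. A trajectory that is not quiet satisfies (11) for large $R$:

- If $|y|_M<1/2$ at some time, the final value of $|\nu|_M^2$ is at most $R^2/4+C\log R$.
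- If $|y_j|>\varepsilon$ at some time, with $j\in S$, then $|\nu_j|\ge\varepsilon R/2$ for a real time of at least $c\varepsilon/R$. The drag removes at least $c(\varepsilon)R^p$.

It remains to show that the two trajectories cannot both be quiet.

On the convex set $\{|y|_M\le2,\ |y_j|\le\varepsilon \text{ for } j\in S\}$, the drag term of (10) and its Jacobian are $O(R^{-1}+\varepsilon^{p-1})$. Let $\varepsilon\to0$ and $R\to\infty$. Unit-length pieces of quiet trajectories then converge, along subsequences, to the equilibria of Step 1. So for any $\vartheta>0$, one can choose $\varepsilon$ and $R_*$ such that quiet trajectories stay in $\mathcal O$ and satisfy $|y'|\le\vartheta$. The drag Jacobian can also be made smaller than $\vartheta$.

Suppose both trajectories $y^0$ and $y^1$ are quiet. Put $\zeta=y^1-y^0$ and $W=\zeta^TH(y^0)\zeta$. Then
$$\zeta'=\bar A\zeta+R^{-2}M^{-1}w^1,\qquad\|\bar A-A(y^0)\|\le C(|\zeta|+\vartheta).$$
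It follows that $\zeta(h)=\mu\|M\|^{-1}R^{-2}h\,(\xi+O(h))$. For a small fixed $h$, this gives $W(h)\ge cR^{-4}$.

By (9), there is a constant $\varepsilon_1>0$ such that
$$W'\ge2\kappa W+\tfrac14|\zeta|^2\qquad\text{whenever } s>h,\ |\zeta|\le\varepsilon_1,\ \vartheta\le\varepsilon_1. \tag{12}$$
Since $e^{2\kappa s_R}=R^6$, the distance $|\zeta|$ reaches $\varepsilon_1$ within the window when $R$ is large. Just before that first happens, $W>0$ and $|\zeta|\ge\varepsilon_1/2$. There (12) gives $W'\ge\varepsilon_1^2/16$.

Both trajectories have speed at most $\vartheta$, so direct differentiation also gives $|W'|\le C\varepsilon_1\vartheta$. Choosing $\vartheta$ much smaller than $\varepsilon_1$ gives a contradiction. This proves (11).

**Step 3: The protocol.** Each vehicle applies (3) to its velocity equation, so by Lemma 1 it follows its nominal model. It runs three phases.

*Braking.* While $|\nu|_M\ge R_*$, the vehicle predicts one window under $w^0$ and under $w^1$. It applies the input with the smaller final energy. By (11), at most $C2^{i(2-p)}$ windows start with $2^i\le R<2^{i+1}$. Each lasts at most $Ci2^{-i}$. The phase therefore lasts at most
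$$C\sum_{i\ge1}i\,2^{-i(p-1)}<\infty.$$

*Stopping.* The vehicle applies $w=-\mu\nu/|\nu|$. Then $\frac d{dt}|\nu|_M\le-\mu\|M\|^{-1/2}$, so it stops within time $R_*\|M\|^{1/2}/\mu$. It waits with $w=0$ until it has received $(Q_0,\nu_0)$, which happens by time $N$.

*Joining.* The vehicle follows a planned velocity by using $w=M\dot\nu-\Gamma(\nu)+D(\nu)$. It first turns from rest to rest into the attitude $Q_0$, about a fixed axis, in time $T_1$. The angle is at most $\pi$, so $w=O(1/T_1)$ uniformly.

It then follows $\nu=(t/T_2)\nu_0$ for a time $T_2$, and holds $\nu_0$ afterwards. The vector $D(s\nu_0)$ has only force components, and $\Gamma(s\nu_0)$ has only moment components. Hence $|D(s\nu_0)-\Gamma(s\nu_0)|_\infty$ is nondecreasing for $s\ge0$. By Assumption 5, large fixed values of $T_1$ and $T_2$ make the input admissible.

All three durations are bounded independently of the initial state. This proves the constructive part of the following theorem. The impossibility statements are proved in Appendix A.

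**Theorem 2.** *Consider the fleet (4) on the graph of Section II-C, under Assumptions 4 and 5.*

*(a) Fixed-time consensus is achievable if and only if heave, roll and yaw are superlinear on every vehicle. When they are, a distributed switching law achieves it. When they are not, no admissible inputs achieve it, even centralized ones with $d=0$.*

*(b) A regular law can achieve fixed-time consensus only if all six axes of every vehicle are superlinear.*

*(c) Whatever the drag, no admissible inputs bring the vehicles within a given distance of prescribed positions relative to the leader in a time independent of the initial states.*

**Remark 1.** For a bound in expectation, the prediction can be replaced by a fair coin. During braking, apply $u=w^0$ or $u=w^1$ at random, with $d$ any fixed signal. After enlarging $R_*$, Step 2 shows that the expected final value of $|\nu|_M^2$ is at most $R^2-cR^p/4$.

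By Jensen's inequality, $(1+|\nu|_M^2)^{-(p-1)/4}$ then gains at least $c'R^{(p-3)/2}$ in expectation. This exceeds a constant times the window's duration. Since the quantity lies in $(0,1]$, the expected braking time is bounded over all initial states.

## V. Results and Discussions

*An example.* Identify $\mathbb R^2$ with $\mathbb C$, and take $F(x)=x^2$ and $B=I$, the basic example of [8]. In the polar angle $\psi$, one has $X=\sin\psi$ and $a=\cos\psi$. Hence $\alpha=-1$ and $\beta=1$.

The free solution $x_0/(1-x_0t)$ tends to zero unless $x_0$ is real and positive. A short push leaves that ray. By Theorem 1(c), the plant is fixed-time stabilizable with an arbitrarily small margin. By Theorem 1(d), every regular law allows finite escape, however large its input bound.

*The hypotheses.* For $n=2$ and $n=3$, Assumption 2 and $\alpha\neq0$ hold for an open dense set of $C^1$ homogeneous fields, by the density of Morse–Smale fields [17]. In higher dimensions the theorem allows chaotic attractors. One closed orbit of negative rate in each attractor is enough, whatever the other orbits do.

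The condition $\alpha\neq0$ cannot be dropped. Take $F=f$ with $a\equiv0$ and $X$ hyperbolic, and let $B=I$. This plant is asymptotically controllable, but $|x|$ cannot fall faster than $\sqrt n\,\mu$.

*The vehicles.* Heave, roll and yaw are the three stable principal motions of the ideal vehicle. The other three are unstable, so a small push can turn them into motions that meet the superlinear drag. A regular law cannot make this happen from every state, because by Lemma 2 some trajectory always stays balanced on the unstable motion. For stopping, the count of six in Theorem 2(b) is sharp. With six superlinear axes, $u=-U\,\mathrm{sign}\,\nu$ gives $\frac d{dt}|\nu|_M\le-c(1+|\nu|_M^p)$ until the vehicle stops.

*Limitations.* The switching laws use the exact state and nominal model, and measurement noise is not treated. The settling bounds are finite but not explicit. Theorem 2 takes the model (4) to hold at all speeds, as any global fixed-time statement must.

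## VI. Conclusion

For superlinear plants that are hyperbolic at infinity, have controllable linearizations and satisfy $\alpha\ne0$, an input bound that allows global asymptotic controllability also allows global fixed-time stabilization. The input selects a trajectory along which the drift itself returns quickly. When $\beta>0$, no regular law can make that selection.

For AUVs with diagonal drag and ordered diagonal inertias, fixed-time attitude and velocity consensus depends on exactly three drag terms. Nonhyperbolic plants, the case $\alpha=0$, and other inertia orderings remain open.

## Appendix A: Proof of the Impossibility Statements in Theorem 2

Take $d=0$ and fix a proposed deadline $T$. Constants $C_T$ do not depend on the input or on the number $R$ below.

**Part (c).** A vehicle that starts at rest has $|\nu(t)|_M\le Ct$. It travels at most $CT^2$ by time $T$, while its initial position is arbitrary.

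**A common reduction.** Let $q_l=0$ for some axis $l$ of some vehicle, and start with $\nu_l(0)=R$. Row $l$ of (5) does not contain $\nu_l$. As long as the other five coordinates are bounded by $C_T$, it follows that
$$\nu_l(t)\ge Re^{-\iota_lT/M_{ll}}-C_T,\qquad t\le T. \tag{13}$$
For large $R$, any trajectory with such a bound on $[0,T]$ misses the deadline.

The field $M^{-1}\Gamma$ conserves
$$W_0=\sum_{j=1}^3m_j^2v_j^2,\qquad W_2=|\nu|_M^2-\frac{W_0}{m_2},\qquad W_3=|\nu|_M^2-\frac{W_0}{m_3}.$$
Each has the form $W=\sum_jc_jM_{jj}\nu_j^2$, so
$$\dot W=2\sum_jc_j\nu_j(u_j-D_j).$$
Since $\nu_jD_j\ge0$, one has $\dot W\le C(1+|W|)$ as long as the coordinates with $c_j<0$ are bounded. The coordinates with $c_j>0$, if initially bounded, then stay bounded by $C_T$.

**Necessity in part (a).** Start with all other velocity coordinates equal to zero.

If $l$ is heave, $W_3$ is positive definite in the other five coordinates and does not contain $v_3$. So those five stay bounded under every input.

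If $l$ is roll or yaw, write $\nu_l=\omega_i$ with $i=1$ or $3$. First, $W_0$ bounds $v$. Next, the form $\sum_jI_j|I_j-I_i|\omega_j^2$ is conserved by the terms of (5) that are quadratic in $\omega$, because $I_i$ is an extreme moment. Drag does not increase this form, and the remaining moments are bounded. So the other two angular velocities stay bounded.

In both cases (13) applies.

**Part (b).** It remains to treat surge, sway and pitch. Use the following pairs of coordinates.

| Axis $l$ | Pairs $(\zeta_1,\zeta_2)$ | Bound on the unpaired coordinates other than $\nu_l$ |
|---|---|---|
| surge | $(v_3,\omega_2)$ and $(v_2,\omega_3)$ | fourth row of (5) |
| sway | $(v_3,\omega_1)$ | $W_2$ |
| pitch | $(\omega_1,\omega_3)$ | $W_0$ |

By (5) and Assumption 4, each pair satisfies
$$\dot\zeta_1=b_1\nu_l\zeta_2+e_1,\qquad\dot\zeta_2=b_2\nu_l\zeta_1+e_2,\qquad b_1b_2>0,$$
where $e_1$ and $e_2$ contain the input but do not contain $\nu_l$. Let $y^\pm$ have one component
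$$\sqrt{|b_2|}\,\zeta_1\pm\mathrm{sign}(b_1)\sqrt{|b_1|}\,\zeta_2$$
for each pair.

Start with $\nu_l=R$, $y^+=\xi$, $y^-=0$ and the remaining velocities zero. Fix all other initial data of the fleet. While $|y^\pm|\le1$, the last column of the table bounds every coordinate except $\nu_l$ by $C_T$. Hence (13) holds, and for each pair
$$\dot y^\pm=\pm\sqrt{b_1b_2}\,\nu_l\,y^\pm+O(C_T).$$
For large $R$, the hypotheses of Lemma 2 hold. Some closed-loop solution therefore satisfies (13) up to time $T$ and misses the deadline. ∎
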